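\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\Sp{\mathbb S^{d-1}}
\def\W{\mathcal W_1}\def\SW{\mathcal{SW}_1}\def\MW{\overline{\mathcal W}_1}
\def\Pc{\mathcal P_1(\R^d)}\def\Mc{\mathcal M}\def\Cc{\mathcal C}
\def\Fc{\mathcal F}\def\Tc{\mathcal T}\def\eps{\varepsilon}
\def\dA{\dim_{\rm A}}
\DeclareMathOperator{\diam}{diam}\DeclareMathOperator{\dist}{dist}

\title{Where sliced and classical Wasserstein metrics\\ are strongly equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension $d\ge2$, neither the sliced Wasserstein metric $\SW$ nor the max-sliced metric $\MW$ is strongly equivalent to the Wasserstein metric $\W$. We ask at which measures strong equivalence survives. We prove that a probability measure $\nu$ satisfies $\W(\cdot,\nu)\le C\,\SW(\cdot,\nu)$ for some $C$ if and only if its support has Assouad dimension less than one. The max-sliced metric has the same threshold. It can do better only when the dimension equals one and the support asymptotically contains segments, in finitely many directions.
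\end{abstract}

\section{Introduction}

The Wasserstein distance of order one between probability measures $\mu,\nu$ on $\R^d$ is
\[
\W(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int|x-y|\,\gamma(dx,dy),
\]
where $\Gamma(\mu,\nu)$ denotes the set of couplings. It is explicit on the line, but costly to compute and to estimate when $d$ is large. One therefore often compares the one-dimensional projections of $\mu$ and $\nu$ instead. Averaging over the direction gives the sliced metric $\SW$ of \cite{RPDB}, and maximizing gives the max-sliced metric $\MW$ of \cite{Des}. Both are bounded by $\W$, and one would like to know when they are comparable to it.

Bayraktar and Guo \cite[Theorem 2.1]{BG} proved that the three metrics define the same topology, and that for $d\ge2$ no inequality $\W\le C\,\SW$ holds for all pairs of measures. Their theorem also asserts that $\W\le C_d\MW$. This part is now known to be false for $d\ge2$; see \cite{KT}, \cite{Hop} and \cite[Corollary 1.2]{Zig}. For arbitrary measures on a ball only H\"older bounds remain. After the work of Bonnotte \cite{Bon}, the optimal exponents were found to be $1/d$ for $\SW$ \cite{CFMW} and $2/(d+2)$ for $\MW$ \cite{BoG,NWS}. Zighem \cite{Zig} has recently determined them for every order $p$.

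Linear bounds are known under discreteness assumptions. Doss, Wu, Yang and Zhou \cite[Lemma 3.1]{DWYZ} treat two finitely supported measures. Park and Slep\v cev \cite[Theorem 5.5]{PS} treat, for $p=2$, measures that are close in the $\infty$-Wasserstein distance to a finitely supported $\nu$. The result closest to ours is due to Niles-Weed and Shkrob \cite[Theorem 1.3]{NWS}. It allows $\nu$ to have a countable support $K$, provided that some coupling sends each point of $\mu$ to a nearest point of $K$. Its constant is proportional to the $\mu$-essential supremum of $\dist(x,K)\sum_{y\in K}|x-y|^{-1}$.

This paper identifies all the measures $\nu$ at which a linear bound holds for the sliced metric. For $d\ge2$ we prove that
\[
\sup_{\mu\ne\nu}\frac{\W(\mu,\nu)}{\SW(\mu,\nu)}<\infty
\quad\Longleftrightarrow\quad \dA(\operatorname{supp}\nu)<1,
\]
where $\dA$ is the Assouad dimension. The measure $\mu$ is arbitrary, and $\nu$ need not have atoms or bounded support. Thus the non-equivalence in \cite{BG} becomes an exact criterion, and the topological equivalence becomes a Lipschitz bound wherever such a bound exists. We also show that the max-sliced inequality asserted in \cite{BG} holds at $\nu$, with a constant depending on the support, when the dimension is below one, and fails at every $\nu$ for which it is above one. Like the statements on strong equivalence in \cite{BG}, our results concern $p=1$. Unlike those of \cite{NWS}, our constants are not explicit.

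The main work is the upper bound. Distinct parts of the support may overlap after projection, and the errors caused by these overlaps must not add up over the scales. We isolate small pieces of the support that are separated from the rest in a positive proportion of the directions. On each piece we recover masses from these directions by polynomial approximation. A random selection of the pieces then lets us absorb the approximation errors.

Section \ref{sec:main} contains the definitions and states Theorem \ref{thm}, which is proved in Section \ref{sec:proof}. The approximation lemma is deferred to the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries on the Wasserstein Metric}

Throughout, $d\ge2$ and $B(x,R)$ is a closed Euclidean ball. Let $\Pc$ be the set of probability measures with finite first moment. Let $\Mc$ be the space of finite signed measures with finite first moment and total mass zero, and $\Mc(K)$ the subspace of those concentrated on $K$. For $\sigma\in\Mc$, Kantorovich duality \cite[Remark 6.5]{Vil} reads
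\[
\|\sigma\|:=\sup_{f\ 1\text{-Lipschitz}}\int f\,d\sigma
=\min_{\gamma\in\Gamma(\sigma^+,\sigma^-)}\int|x-y|\,d\gamma ,
\]
and $\W(\mu,\nu)=\|\mu-\nu\|$. A positive measure with finite first moment on a closed set $K$ can be approximated in this norm by finitely supported positive measures on $K$ of the same mass.

\subsection{Projected Wasserstein Metrics}

Let $\omega$ be the uniform probability measure on $\Sp$. We regard $H=(\theta,t)\in\Sp\times\R$ as the oriented hyperplane $\{x:\theta\cdot x=t\}$ and write $dH=\omega(d\theta)\,dt$. For $\sigma\in\Mc$ put
\[
F_\sigma(\theta,t):=\sigma\{x:\theta\cdot x>t\},\qquad
\|\sigma\|_\theta:=\int_\R|F_\sigma(\theta,t)|\,dt .
\]
Then $\|\sigma\|_\theta$ is the Kantorovich norm of the image of $\sigma$ under $x\mapsto\theta\cdot x$, so $\|\sigma\|_\theta\le\|\sigma\|$.

\begin{definition}
Set $\|\sigma\|_{\rm sl}:=\int\|\sigma\|_\theta\,\omega(d\theta)$ and $\|\sigma\|_{\max}:=\sup_\theta\|\sigma\|_\theta$, and
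\[
\SW(\mu,\nu):=\|\mu-\nu\|_{\rm sl},\qquad \MW(\mu,\nu):=\|\mu-\nu\|_{\max}.
\]
A metric $D\in\{\SW,\MW\}$ is \emph{strongly equivalent to $\W$ at $\nu$} if there is $C_0<\infty$ such that $\W(\mu,\nu)\le C_0D(\mu,\nu)$ for all $\mu\in\Pc$.
\end{definition}

Our $\SW$ differs from that of \cite{BG} only by the normalization of $\omega$.

\begin{proposition}\label{prop:basic}
{\rm(i)} Let $\|\cdot\|_*$ be $\|\cdot\|_{\rm sl}$ or $\|\cdot\|_{\max}$, and suppose that $\|\mu-\nu\|\le C_0\|\mu-\nu\|_*$ for all $\mu\in\Pc$. Then $\|\sigma\|\le C_0\|\sigma\|_*$ for every $\sigma\in\Mc$ whose negative part is concentrated on $\operatorname{supp}\nu$.

\noindent{\rm(ii)} Let $K$ be finite and $N$ a seminorm on $\Mc(K)$. If $N(\delta_x-\delta_y)\le C|x-y|$ for all $x,y\in K$, then $N\le C\|\cdot\|$. If $N(\delta_x-\delta_y)\le C|\theta\cdot(x-y)|$ for all $x,y\in K$, then $N\le C\|\cdot\|_\theta$.
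\end{proposition}

\begin{proof}
(i) By approximation, assume $\sigma^-=\sum_{i\le n}a_i\delta_{x_i}$ with $x_i\in\operatorname{supp}\nu$. Let $\beta_\eps:=\sum_ia_i\,\nu(\,\cdot\mid B(x_i,\eps))$. For small $t>0$, $\nu+t(\sigma^+-\beta_\eps)$ is a probability measure. Hence $\|\sigma^+-\beta_\eps\|\le C_0\|\sigma^+-\beta_\eps\|_*$, and we let $\eps\to0$.

(ii) Every $\gamma\in\Gamma(\sigma^+,\sigma^-)$ gives $\sigma=\sum_{x,y}\gamma(x,y)(\delta_x-\delta_y)$. For the first claim take an optimal $\gamma$. For the second, lift an optimal coupling of the projections, dividing mass proportionally among points with the same projection.
\end{proof}

\subsection{Main Results}

A set is \emph{$r$-separated} if its distinct points are at distance at least $r$. We call $K\subset\R^d$ \emph{$(A,s)$-homogeneous} if, for all $x\in\R^d$ and $0<r\le R$, every $r$-separated subset of $K\cap B(x,R)$ has at most $A(R/r)^s$ points. The \emph{Assouad dimension} $\dA K$ is the infimum of the $s>0$ for which this holds with some $A$. It is invariant under bi-Lipschitz maps; see \cite{Fra} for background.

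We call $v\in\Sp$ a \emph{segment direction} of $K$ if, for every $\eps>0$, there is a segment $I$ parallel to $v$, of length $|I|>0$, all of whose points are within distance $\eps|I|$ of $K$. The set of segment directions is denoted by $\Tc(K)$.

\begin{theorem}\label{thm}
Let $d\ge2$, $\nu\in\Pc$ and $K:=\operatorname{supp}\nu$.

\smallskip
\noindent{\rm(i)} $\SW$ is strongly equivalent to $\W$ at $\nu$ if and only if $\dA K<1$. If $K$ is $(A,s)$-homogeneous with $s<1$, then
\[
\W(\mu,\nu)\le C(d,A,s)\,\SW(\mu,\nu)\quad\text{for all }\mu\in\Pc .
\]

\noindent{\rm(ii)} $\MW$ is strongly equivalent to $\W$ at $\nu$ if $\dA K<1$. Conversely, if it is strongly equivalent to $\W$ at $\nu$, then either $\dA K<1$, or $\dA K=1$ and $\Tc(K)$ is finite and nonempty.

\smallskip
\noindent{\rm(iii)} $\MW$ is strongly equivalent to $\W$ at $\nu\circ\Phi^{-1}$ for every bi-Lipschitz bijection $\Phi$ of $\R^d$ if and only if $\dA K<1$.
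\end{theorem}

\begin{remark}
The Assouad dimension cannot be replaced by the Hausdorff or box dimension. The set $\{0\}\cup\{e_1/n:n\ge1\}$ is countable and has box dimension $1/2$, but its Assouad dimension is $1$. For an example without atoms, let $K$ be the planar four-corner Cantor set with ratio $\lambda<1/2$. Then $\dA K=\log4/\log(1/\lambda)$, and $\Tc(K)=\emptyset$ because both coordinate projections are porous. So each of the two metrics is strongly equivalent to $\W$ at $\nu$ exactly when $\lambda<1/4$.
\end{remark}

\begin{remark}
When $\dA K=1$, both outcomes occur for $\MW$. If $K\subset\R e_1$, projecting $\mu$ on this line gives $\W(\mu,\nu)\le\sum_i\|\mu-\nu\|_{e_i}\le d\,\MW(\mu,\nu)$. If $K$ contains a $C^1$ arc that is not straight, then $\Tc(K)$ is infinite and strong equivalence fails.

We do not classify this borderline case completely, and finiteness of $\Tc(K)$ is not sufficient. Take $w_1=e_1$, $w_2=e_2$, $w_3=-e_1-e_2$ and $K=\bigcup_i[-w_i,w_i]$. Let $\kappa$ be the signed measure of mass zero on $\R$ with $\kappa((t,\infty))=G(t):=|t|^{-1}\mathbf 1_{\{1/n<|t|<1\}}$ a.e. Let $\sigma$ be the sum of its images under the three maps $t\mapsto tw_i$. With $a_i=\theta\cdot w_i$,
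\[
F_\sigma(\theta,t)=\sum_ia_i|t|^{-1}\mathbf 1_{\{|a_i|/n<|t|<|a_i|\}}\quad\text{for a.e. }t.
\]
Subtracting $\sum_ia_iG=0$ gives $\|\sigma\|_\theta\le4\sum_i\big|a_i\log|a_i|\big|$, which is bounded in $n$ and $\theta$. On the other hand, the Lipschitz function $f(x)=x_1x_2(x_1+x_2)/|x|^2$ has $\int f\,d\sigma=-2\log n$. By Proposition \ref{prop:basic}(i), strong equivalence fails. Odd homogeneous functions are a familiar obstruction to ridge representations; compare \cite{Bach}.
\end{remark}

\begin{remark}
Part (i) gives a valid substitute for the ridge approximation in \cite[Theorem 3.1]{BG}. Let $K$ be closed and $(A,s)$-homogeneous with $s<1$, let $x_0\in K$, and let $f$ be $1$-Lipschitz. The functional $F_\sigma\mapsto\int f\,d\sigma$, $\sigma\in\Mc(K)$, has norm at most $C=C(d,A,s)$ on a subspace of $L^1(dH)$. By the Hahn--Banach theorem it is represented by some $g$ with $|g|\le C$. The functions $g_\theta(t):=\int_{\theta\cdot x_0}^tg(\theta,u)\,du$ are $C$-Lipschitz, and
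\[
f(x)=f(x_0)+\int g_\theta(\theta\cdot x)\,\omega(d\theta)\quad\text{for all }x\in K .
\]
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

Let $E\subset\R^d$ be finite and $r>0$. The \emph{$r$-clusters} of $E$ are the connected components of the graph on $E$ that joins $x$ and $y$ when $|x-y|\le r$. They form a partition $\Cc_r(E)$. The \emph{$(\theta,r)$-components} are defined in the same way by the condition $|\theta\cdot(x-y)|\le r$. Each $(\theta,r)$-component is a union of $r$-clusters.

\subsection{Proof of Theorem \ref{thm} (i): sufficiency}

In this subsection $K$ is closed and $(A,s)$-homogeneous with $0<s<1$, and $C$ denotes constants depending only on $d,A,s$. We begin with a union bound over directions. Such bounds are classical in projection theory and also underlie the results for discrete measures cited above.

\begin{lemma}\label{lem:avoid}
For all $x\in\R^d$ and $r,R>0$,
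\[
\omega\big\{\theta:\ |\theta\cdot(y-x)|\le r\text{ for some }y\in K\text{ with }|y-x|\ge R\big\}\le C(r/R)^{1-s}.
\]
\end{lemma}

\begin{proof}
We may assume $r\le R$. Let $Y$ be a maximal $r$-separated subset of $\{y\in K:|y-x|\ge R\}$. The event implies $|\theta\cdot(y-x)|\le2r$ for some $y\in Y$. For a given $y$ this has probability at most $Cr/|y-x|$. Grouping the points of $Y$ by $2^kR\le|y-x|<2^{k+1}R$, we obtain the bound
\[
\sum_{k\ge0}A(2^{k+1}R/r)^s\,\frac{Cr}{2^kR}\le C(r/R)^{1-s}.\qedhere
\]
\end{proof}

The core of the proof is the following estimate, whose constant does not depend on the number of points.

\begin{proposition}\label{prop:finite}
If $K$ is finite, then $\|\sigma\|\le C\|\sigma\|_{\rm sl}$ for all $\sigma\in\Mc(K)$.
\end{proposition}

Until this proposition is proved, $K$ is finite and has at least two points.

\begin{lemma}\label{lem:cells}
There are $M\ge2$ and $c_0\in(0,1)$, depending only on $d,A,s$, with the following property. For all $x\in K$ and $r>0$, some set $P\ni x$ with $\diam P\le Mr$ is a $(\theta,r)$-component of $K$ for a set of $\theta$ of measure at least $c_0$.
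\end{lemma}

\begin{proof}
Let $R=Mr/2$ and $n=A(M/2)^s$. The set $K\cap B(x,R)$ is covered by at most $n$ balls of radius $r$. Suppose the $(\theta,r)$-component of $x$ leaves $B(x,R)$, and follow a path in its graph from $x$ to the first point $y$ outside this ball. Consider the intervals $[\theta\cdot z-r,\theta\cdot z+r]$, where $z$ runs over the points of the path before $y$. Their union is connected, contains $\theta\cdot x$ and $\theta\cdot y$, and is covered by at most $n$ intervals of length $4r$. Hence $|\theta\cdot(y-x)|\le4nr$. By Lemma \ref{lem:avoid}, this happens with probability at most $C\big(4A(M/2)^{s-1}\big)^{1-s}$. Fix $M$ so large that this is at most $1/2$.

With probability at least $1/2$, the component of $x$ is therefore a union of $r$-clusters contained in $B(x,R)$. There are at most $n$ such clusters, hence at most $2^n$ such unions. Take $c_0=2^{-n-1}$.
\end{proof}

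In particular, $r$-clusters have diameter at most $Mr$. Fix a finite set $\mathcal R$ of consecutive integer powers of $M$, the largest exceeding $\diam K$ and the smallest below all distances between distinct points of $K$. Then
\begin{equation}\label{eq:tree}
\|\sigma\|\le M^2\sum_{r\in\mathcal R}r\sum_{Q\in\Cc_r(K)}|\sigma(Q)|,\qquad\sigma\in\Mc(K).
\end{equation}
This is the usual multiscale bound, as in \cite[Proposition 1]{WB}. To verify it, let $\sigma_r$ be obtained by moving the mass of each $r$-cluster to one of its points. Then $\sigma_r=\sigma$ at the smallest scale, $\sigma_r=0$ at the largest, and $\|\sigma_r-\sigma_{Mr}\|\le M^2r\sum_{Q\in\Cc_r(K)}|\sigma(Q)|$.

\medskip
A \emph{cell} is a set $P\subset K$ together with a \emph{scale} $r_P\in\mathcal R$, such that $\diam P\le Mr_P$ and
\[
\Theta_P:=\{\theta:\ P\text{ is a }(\theta,r_P)\text{-component of }K\}\quad\text{satisfies}\quad\omega(\Theta_P)\ge c_0 .
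\]
The same set with two different scales counts as two cells. Distinct intersecting cells of the same scale have disjoint sets $\Theta_P$. Together with Lemma \ref{lem:cells}, this shows that
\begin{equation}\label{eq:count}
\text{each point of $K$ lies in at least one and at most $1/c_0$ cells of each scale.}
\end{equation}

A family $\Fc$ of cells is \emph{adapted to $\theta$} if $\theta\in\Theta_P$ for all $P\in\Fc$. In such a family, cells of equal scale are disjoint, and of two intersecting cells the one of smaller scale is contained in the other. Adding the root $K$, with scale $+\infty$, thus gives a tree $\Fc^*$. The children of $P$ are the maximal members of smaller scale contained in $P$.

Fix in advance a point $x_P$ in each cell and in the root. For $P\in\Fc^*$ define $\Pi_P:K\to P$ by
\[
\Pi_P(x):=\begin{cases}x_P&\text{if }x\notin P,\\ x_{P'}&\text{if $x$ belongs to a child $P'$ of $P$},\\ x&\text{otherwise.}\end{cases}
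\]
For $\sigma\in\Mc(K)$ let $\tau_P:=\sigma\circ\Pi_P^{-1}\in\Mc(P)$. Telescoping along the members that contain $x$ gives $\sum_{P\in\Fc^*}(\delta_{\Pi_P(x)}-\delta_{x_P})=\delta_x-\delta_{x_{\rm root}}$. Since $\sigma$ has mass zero, it follows that
\begin{equation}\label{eq:sum}
\sigma=\sum_{P\in\Fc^*}\tau_P .
\end{equation}
The next lemma says that there is little cancellation in this sum. The factor $q$ in part (ii) is essential.

\begin{lemma}\label{lem:add}
Let $\sigma\in\Mc(K)$.

\noindent{\rm(i)} If $\Fc$ is adapted to $\theta$, then $\sum_{P\in\Fc}\big(r_P|\sigma(P)|+\|\tau_P\|_\theta\big)\le C\|\sigma\|_\theta$.

\noindent{\rm(ii)} Let $\Fc$ be a random family, each realization of which is adapted to some direction. If every cell belongs to $\Fc$ with probability at most $q$, then
\[
\E\sum_{P\in\Fc}\|\tau_P\|_{\rm sl}\le\|\sigma\|_{\rm sl}+C_1q\|\sigma\|,\qquad C_1=C_1(d,A,s).
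\]
\end{lemma}

\begin{proof}
\emph{Step 1.} First let $\sigma=\delta_x-\delta_y$ with $x\ne y$. Let $P_{xy}$ be the member of $\Fc^*$ of smallest scale containing both points. Let $\Delta$ be the sum of the scales of the members containing exactly one of them. If $P\ne P_{xy}$ contains both points or neither, then $\tau_P=0$. If it contains exactly one, then $\|\tau_P\|\le Mr_P$. With \eqref{eq:sum}, this gives
\begin{equation}\label{eq:dipole}
\|\tau_{P_{xy}}-\sigma\|\le\sum_{P\ne P_{xy}}\|\tau_P\|\le M\Delta .
\end{equation}
If $\Fc$ is adapted to $\theta$, a member containing exactly one of the points has $r_P<|\theta\cdot(x-y)|$, and there are at most two such members of each scale. So $\Delta\le4|\theta\cdot(x-y)|$, and the left side of (i) is at most $(5+8M)|\theta\cdot(x-y)|$. That left side is a seminorm in $\sigma$, so (i) follows from Proposition \ref{prop:basic}(ii). In the setting of (ii), \eqref{eq:count} gives in the same way
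\begin{equation}\label{eq:Delta}
\E\Delta\le4q|x-y|/c_0 .
\end{equation}

\emph{Step 2.} For a hyperplane $H$, let $z(H)$ be a point of $K$ nearest to $H$, with ties broken by a fixed ordering. Let $a(H):=\dist(z(H),H)$, which is positive for a.e.\ $H$. Among the $P\in\Fc^*$ with $z(H)\in P$ and $r_P\ge a(H)$, let $P_H$ be the one of smallest scale. For any $\sigma\in\Mc(K)$, \eqref{eq:sum} yields
\[
\sum_{P\in\Fc^*}|F_{\tau_P}(H)|\le|F_\sigma(H)|+2\sum_{P\ne P_H}|F_{\tau_P}(H)| .
\]
Since $P_H$ does not depend on $\sigma$, the quantity $N(\sigma):=\E\int\sum_{P\ne P_H}|F_{\tau_P}(H)|\,dH$ is a seminorm. By Proposition \ref{prop:basic}(ii), it suffices to show that $N(\sigma)\le Cq\rho$ when $\sigma=\delta_x-\delta_y$ and $\rho:=|x-y|$.

For this $\sigma$, $|F_\sigma|$ is a.e.\ the indicator of the set $\mathcal H$ of hyperplanes separating $x$ from $y$. By \eqref{eq:dipole} and \eqref{eq:Delta},
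\begin{equation}\label{eq:N}
N(\sigma)\le Cq\rho+\int_{\mathcal H}\mathbb P(P_H\ne P_{xy})\,dH .
\end{equation}
Fix $H\in\mathcal H$. Write $z=z(H)$, $a=a(H)\le\rho$, and $b=b(H):=\max\{\rho,|z-x|\}$. Compare the two conditions
\[
\text{``$x,y\in P$''}\qquad\text{and}\qquad\text{``$z\in P$ and $r_P\ge a$''}.
\]
If $r_P\ge b$, then $x,y,z$ lie in one $r_P$-cluster, and the conditions are equivalent. If $r_P<a/M$, then $\diam P<\rho$, and both fail. Hence $P_H=P_{xy}$ unless $\Fc$ has a cell with $a/M\le r_P<b$ that contains $x$ or $z$. By \eqref{eq:count},
\begin{equation}\label{eq:prob}
\mathbb P(P_H\ne P_{xy})\le\frac{2q}{c_0}\Big(2+\log_2\frac{b(H)}{a(H)}\Big).
\end{equation}

\emph{Step 3.} For each $\theta$, the $t$ with $(\theta,t)\in\mathcal H$ form an interval of length at most $\rho$. Moreover $|\theta\cdot(z(H)-x)|\le2\rho$ on $\mathcal H$. Let $T\ge2$. By Lemma \ref{lem:avoid}, the set $\{H\in\mathcal H:b>T\rho\}$ has measure at most $C\rho T^{s-1}$.

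Put $\eps=T^{-1/(1-s)}$ and cover $K\cap B(x,T\rho)$ by at most $A(T/\eps)^s$ balls of radius $\eps\rho$. If $b\le T\rho$ and $a\le\eps\rho$, then $H$ passes within $2\eps\rho$ of one of their centres. The set of such $H$ has measure at most $4\eps\rho A(T/\eps)^s=4A\rho T^{s-1}$.

Thus $\mathcal H$ has measure at most $\rho$, and its subset where $b/a>T^{1+1/(1-s)}$ has measure at most $C\rho T^{s-1}$. It follows that $\int_{\mathcal H}(2+\log_2(b/a))\,dH\le C\rho$. With \eqref{eq:N} and \eqref{eq:prob}, this proves (ii).
\end{proof}

The last ingredient involves a single scale. It is proved in the Appendix.

\begin{lemma}\label{lem:poly}
For every $\eta>0$ there is $m=m(d,M,\eta)\ge1$ with the following property. For every $q>0$ there are $C_2=C_2(d,M,\eta,q)$ and a Borel set $\Omega\subset(\Sp)^m$ with $\omega^{\otimes m}(\Omega)\ge1-q$, such that
\[
r\sum_{Q\in\Cc_r(P)}|\tau(Q)|\le C_2\sum_{i=1}^m\|\tau\|_{\theta_i}+\eta\|\tau\|_{\rm sl}
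\]
whenever $(\theta_1,\dots,\theta_m)\in\Omega$, $r>0$, $P\subset\R^d$ is finite with $\diam P\le Mr$, and $\tau\in\Mc(P)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Apply Lemma \ref{lem:poly} with $\eta:=1/(2C_1M^2)$, and then with $q:=c_0^m/2$. For each cell $P$,
\[
q_P:=\omega^{\otimes m}(\Omega\cap\Theta_P^m)\ge c_0^m-q=q .
\]
Let $\theta_1,\dots,\theta_m$ have law $\omega$ and let $U$ be uniform on $[0,1]$, all independent. Define
\[
\Fc:=\big\{P:\ (\theta_1,\dots,\theta_m)\in\Omega\cap\Theta_P^m\text{ and }U\le q/q_P\big\}.
\]
This family is adapted to every $\theta_i$, and each cell belongs to it with probability exactly $q$.

Let $P\in\Fc$. Its $r_P$-clusters are the $r_P$-clusters of $K$ that it contains. Each child of $P$ has diameter at most $r_P$, so it lies in a single one of them. Therefore $\tau_P(Q)=\sigma(Q)-\sigma(P)\mathbf 1_{\{x_P\in Q\}}$ for $Q\in\Cc_{r_P}(P)$, and Lemma \ref{lem:poly} gives
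\[
r_P\sum_{Q\in\Cc_{r_P}(P)}|\sigma(Q)|\le r_P|\sigma(P)|+C_2\sum_{i=1}^m\|\tau_P\|_{\theta_i}+\eta\|\tau_P\|_{\rm sl}.
\]
Sum over $P\in\Fc$ and take expectations. For $r\in\mathcal R$, every $r$-cluster of $K$ lies in a cell of scale $r$. So by \eqref{eq:tree} the left side becomes at least $qM^{-2}\|\sigma\|$. Applying Lemma \ref{lem:add} to the right side and using $\E\|\sigma\|_{\theta_i}=\|\sigma\|_{\rm sl}$, we get
\[
qM^{-2}\|\sigma\|\le\big(C(1+mC_2)+\eta\big)\|\sigma\|_{\rm sl}+\eta C_1q\|\sigma\| .
\]
The last term is half of the left side. Since $\eta,m,q,C_2$ depend only on $d,A,s$, the proposition follows.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm} (i)]
Now let $K=\operatorname{supp}\nu$. Its finite subsets are $(A,s)$-homogeneous, so by approximation $\|\sigma\|\le C\|\sigma\|_{\rm sl}$ on all of $\Mc(K)$. For $x\notin K$, apply Lemma \ref{lem:avoid} with $R=\dist(x,K)$ and $r$ a small fixed multiple of $R$. This gives
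\[
\dist(x,K)\le C\int\dist(\theta\cdot x,\theta\cdot K)\,\omega(d\theta).
\]
The function $t\mapsto\dist(t,\theta\cdot K)$ is $1$-Lipschitz and vanishes on $\theta\cdot K$. Hence $\int\dist(x,K)\,d\mu\le C\|\mu-\nu\|_{\rm sl}$. Let $\mu'$ be the image of $\mu$ under a Borel nearest-point map onto $K$. Then $\|\mu-\mu'\|\le C\|\mu-\nu\|_{\rm sl}$, and
\[
\|\mu'-\nu\|\le C\|\mu'-\nu\|_{\rm sl}\le C\big(\|\mu'-\mu\|+\|\mu-\nu\|_{\rm sl}\big).
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm} (ii)}

The first assertion follows from the previous subsection, because $\SW\le\MW$. For the converse we use three lemmas. For a finite set $E$, let $L(E)$ be the length of a minimal spanning tree. By Kruskal's algorithm, such a tree has $\#\Cc_r(E)-1$ edges longer than $r$, so
\begin{equation}\label{eq:kruskal}
L(E)=\int_0^\infty\big(\#\Cc_r(E)-1\big)\,dr .
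\end{equation}

\begin{lemma}\label{lem:mst}
If $\|\sigma\|\le C_0\|\sigma\|_{\max}$ on $\Mc(K)$, there is $\Lambda=\Lambda(d,C_0)$ such that
\begin{equation}\label{eq:mst}
L(E)\le\Lambda\diam E\quad\text{for all finite }E\subset K .
\end{equation}
\end{lemma}

\begin{proof}
After a translation and a dilation, $\diam E=1$ and $E\subset B(0,1)$. Let $(x_k,y_k)$, $1\le k\le n$, be the edges of a minimal spanning tree, in nonincreasing order of their lengths $\ell_k$. With $L:=L(E)\ge1$, we have $\ell_k\le\min\{1,L/k\}$. Take independent uniform signs $\xi_k$ and set $\sigma:=\sum_k\xi_k(\delta_{x_k}-\delta_{y_k})$.

\emph{Step 1.} We bound $\|\sigma\|$ from below by the moat argument known from matching problems \cite{JP}. Proposition \ref{prop:basic}(ii) gives $\int_0^\infty\sum_{Q\in\Cc_r(E)}|\sigma(Q)|\,dr\le2\|\sigma\|$. If $Q\ne E$, some edge of the tree leaves $Q$. Conditioning on its sign and using Jensen's inequality shows that $\E|\sigma(Q)|\ge1$. By \eqref{eq:kruskal}, $\E\|\sigma\|\ge L/2$.

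\emph{Step 2.} Let $u_k^\theta:=F_{\delta_{x_k}-\delta_{y_k}}(\theta,\cdot)$ and $S_k^\theta:=\sum_{i\le k}\xi_iu_i^\theta$. The function $u_k^\theta$ is supported in $[-1,1]$ and satisfies
\[
|u_k^\theta|\le1,\qquad\|u_k^\theta\|_{L^1}\le\ell_k,\qquad\|u_k^\theta-u_k^{\theta'}\|_{L^1}\le2|\theta-\theta'| .
\]
The function $\psi(w):=\sqrt{L+w^2}$ has $|\psi'|\le1$ and $0\le\psi''\le L^{-1/2}\le1$. Applying Taylor's formula to each increment of $S_k^\theta$ gives
\[
\|\sigma\|_\theta\le\int_{-1}^1\psi(S_n^\theta)\,dt\le\tfrac52\sqrt L+\sum_k\xi_kb_k(\theta),\qquad b_k(\theta):=\int_{-1}^1\psi'(S^\theta_{k-1})\,u_k^\theta\,dt .
\]
Here $b_k$ depends only on the earlier signs, $|b_k|\le\ell_k$, and $b_k$ is $2k$-Lipschitz in $\theta$.

For $j\ge0$, let $Z_j(\theta)$ be the part of the last sum with $2^j\le k<2^{j+1}$. It is $4^{j+1}$-Lipschitz. By the Azuma--Hoeffding inequality, $\E e^{\lambda Z_j(\theta)}\le e^{\lambda^2V_j/2}$ for all real $\lambda$, where $V_j:=\min\{2^j,L^22^{-j}\}$. Taking the maximum over an $8^{-j}$-net of $\Sp$ with at most $(3\cdot8^j)^d$ points, we get
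\[
\E\sup_\theta Z_j(\theta)\le4\cdot2^{-j}+\sqrt{2dV_j\log(3\cdot8^j)} .
\]
Summing over $j$ yields $\E\|\sigma\|_{\max}\le C\sqrt{dL\log(2L)}$ with $C$ absolute. Hence $L/2\le C_0C\sqrt{dL\log(2L)}$, which bounds $L$.
\end{proof}

\begin{lemma}\label{lem:geom}
If \eqref{eq:mst} holds, then $\dA K\le1$. If moreover $\Tc(K)=\emptyset$, then $\dA K<1$.
\end{lemma}

\begin{proof}
An $r$-separated set of $n$ points of $K\cap B(x,R)$ has $(n-1)r\le2\Lambda R$. So $K$ is $(1+2\Lambda,1)$-homogeneous. Assume now that $\Tc(K)=\emptyset$.

\emph{Step 1.} We claim that there is $D\ge1$ such that every $r$-cluster of every finite subset of $K$ has diameter at most $Dr$. Otherwise there are finite sets $E_n\subset K$, each a single $r_n$-cluster, with $\diam E_n\ge nr_n$. Translate and dilate them to sets $E_n'\ni0$ of diameter $1$. A subsequence converges in the Hausdorff distance to a compact connected set $X$ of diameter $1$. The homogeneity bound shows that $X$ is covered by $O(1/r)$ balls of radius $r$ for all $r\le1$, so its one-dimensional Hausdorff measure is finite.

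A compact connected set of finite one-dimensional measure is arcwise connected, and its arcs are rectifiable \cite[Chapter 3]{Fal}. The arclength parametrization of an arc in $X$ has a unit derivative $v$ at some point $x$. Given $\eps>0$, for small $h>0$ the segment $[x,x+hv]$ lies within $\eps h/2$ of $X$. It then lies within $\eps h$ of some $E_n'$. Thus $v\in\Tc(K)$, a contradiction.

\emph{Step 2.} Put $\eps_0:=e^{-2D(\Lambda+1)}$ and choose $s\in(0,1)$ with $\eps_0^{s-1}\le2$. Let $E\subset K$ be finite with $\diam E\le R$. By \eqref{eq:kruskal} and \eqref{eq:mst}, $\int_0^R\#\Cc_r(E)\,dr\le(\Lambda+1)R$. Hence some $r\in[\eps_0R,R]$ satisfies $r\,\#\Cc_r(E)\le R/(2D)$. Set $R':=Dr$ and $n:=\#\Cc_r(E)$. Then $E$ splits into $n$ sets of diameter at most $R'$, where
\[
\eps_0R\le R'\le R/2,\qquad n(R'/R)^s\le\tfrac12\eps_0^{s-1}\le1 .
\]
Suppose that $E$ is $\rho$-separated with $\rho\le R$. Repeat this splitting on each piece until its diameter bound falls below $\rho$. The sum of the $s$-th powers of the bounds never increases. The final pieces are single points with bounds at least $\eps_0\rho$. Therefore $\#E\le(R/(\eps_0\rho))^s$, and $\dA K\le s$.
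\end{proof}

The next construction splits a segment into two parallel copies. Perturbing a flat measure in a normal direction is an idea of \cite{CFMW}. Superposing such perturbations with different orientations, as we do afterwards, is an idea of \cite{NWS}.

\begin{lemma}\label{lem:seg}
Let $v\in\Tc(K)$, let $u\perp v$ be a unit vector, and let $\eps=1/n$ with $n\ge4$ an integer. There are $h>0$, a probability measure $\beta$ on a finite set $Y\subset K$, and a probability measure $\alpha$ that is uniform on two segments of length $h/\eps$ parallel to $v$, such that:
\begin{enumerate}
\item[\rm(a)] $\dist(\cdot,Y)\ge h/2$ on the support of $\alpha$;
\item[\rm(b)] the angle between $\R v$ and any line through two points of $Y$ has sine at most $2\eps$;
\item[\rm(c)] $\sigma:=(\alpha-\beta)/h$ satisfies $\|\sigma\|_\theta\le\eps+\min\{|\theta\cdot u|,\ \eps/|\theta\cdot v|\}$ for all $\theta$.
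\end{enumerate}
\end{lemma}

\begin{proof}
Take a segment $I$ parallel to $v$, of length $R$, within $\eps^3R$ of $K$, and put $h:=\eps R$. Cut $I$ into $n^2$ equal parts, and choose a point of $K$ within $\eps^3R$ of each midpoint. Let $Y$ be the set of these points and $\beta$ the uniform law on $Y$. Let $\lambda$ be the uniform law on $I$, and $\alpha$ the average of its translates by $hu$ and $-hu$. Then (a) and (b) hold by construction. Also $\|\lambda-\beta\|\le\eps h$ and $\|\alpha-\lambda\|_\theta\le h|\theta\cdot u|$.

Suppose $\theta\cdot v\ne0$, and let $G$ be the distribution function of the projection of $\lambda$. Then $G''$ is a measure of total variation $2/(R|\theta\cdot v|)$. With $w=h\,\theta\cdot u$,
\[
\|\alpha-\lambda\|_\theta=\tfrac12\|G(\cdot+w)+G(\cdot-w)-2G\|_{L^1}\le\frac{w^2}{R|\theta\cdot v|}\le\frac{\eps h}{|\theta\cdot v|}.
\]
This proves (c).
\end{proof}

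\begin{proof}[Proof of Theorem \ref{thm} (ii)]
Let $\MW$ be strongly equivalent to $\W$ at $\nu$, with constant $C_0$. By Proposition \ref{prop:basic}(i) and Lemmas \ref{lem:mst} and \ref{lem:geom}, it remains only to show that $\Tc(K)$ is finite.

Suppose not. Let $V$ be a linear subspace of least dimension $k$ such that $\Tc(K)\cap V$ is infinite. Then $k\ge2$, and each proper subspace of $V$ contains finitely many points of $\Tc(K)$. For any $N\ge d$ we can therefore choose, one at a time, $v_1,\dots,v_N\in\Tc(K)\cap V$ such that any $k$ of them are linearly independent. Choose unit vectors $u_i\in V$ orthogonal to $v_i$. Lemma \ref{lem:seg}, with a common $\eps$, provides $h_i,Y_i,\alpha_i,\sigma_i$. Set $\sigma:=\sum_i\sigma_i$. Its negative part is concentrated on $K$.

By compactness there is $c>0$ such that, for every $\theta'\in V$, one has $|\theta'\cdot v_i|\ge c|\theta'|$ for all but at most $k-1$ indices. Apply this to the orthogonal projection $\theta'$ of $\theta\in\Sp$ on $V$. For the other indices the minimum in (c) is at most $\sqrt{\eps/c}$, because $|\theta\cdot u_i|\le|\theta'|$. Hence
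\[
\|\sigma\|_{\max}\le d-1+N\big(\eps+\sqrt{\eps/c}\big).
\]

For the lower bound, test $\sigma$ against $f:=\dist(\cdot,\bigcup_jY_j)$. Let $j\ne i$. Let $x,x'$ lie on one of the two segments carrying $\alpha_i$, and suppose they are within $h_i/2$ of points $y,y'\in Y_j$. Then $\dist(y-y',\R v_i)\le h_i$. Since $v_i$ and $v_j$ are not parallel, (b) implies for small $\eps$ that $|x-x'|\le C'h_i$, where $C'$ depends only on $v_1,\dots,v_N$. So $\alpha_i\{\dist(\cdot,Y_j)\le h_i/2\}\le C'\eps$. With (a), we obtain
\[
\|\sigma\|\ge\sum_i\frac1{h_i}\int f\,d\alpha_i\ge\frac N2(1-NC'\eps).
\]
Apply Proposition \ref{prop:basic}(i) and let $\eps\to0$. This gives $N/2\le C_0(d-1)$, which is false for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm} (i): necessity}

Let $\SW$ be strongly equivalent to $\W$ at $\nu$. Then so is $\MW$, and by (ii) it suffices to show that $\Tc(K)=\emptyset$. If $v\in\Tc(K)$, the measure $\sigma$ of Lemma \ref{lem:seg} has $\|\sigma\|\ge1/2$ by (a). By (c) and dominated convergence, $\|\sigma\|_{\rm sl}\to0$ as $\eps\to0$. This contradicts Proposition \ref{prop:basic}(i). \qed

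\subsection{Proof of Theorem \ref{thm} (iii)}

The support of $\nu\circ\Phi^{-1}$ is $\Phi(K)$, which has the same Assouad dimension as $K$. This gives sufficiency. For necessity, by (ii) it is enough to show that if $\Tc(K)$ contains a vector $v$, then $\Tc(\Phi(K))$ is infinite for some $\Phi$.

For $n\ge4$, take a segment $I_n$ parallel to $v$ and within $n^{-2}|I_n|$ of $K$. Cut it into $n$ equal parts. Each part $J$ lies within $|J|/n$ of $K$. After moving the origin and passing to a subsequence, we can select parts $J_n\subset I_n$ with
\[
|J_n|\le\rho_n:=\dist(0,J_n),\qquad|\log\rho_n|\to\infty .
\]
Indeed, if $\bigcup_nI_n$ is unbounded, take the part containing the endpoint of larger norm. Otherwise, place the origin at a limit of endpoints $x_n$ of $I_n$. The first and fourth parts counted from $x_n$ are $2|I_n|/n$ apart, so one of them is at distance at least $|I_n|/n$ from the origin. For this choice $\rho_n\to0$.

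The $|J_n|/n$-neighbourhood of $J_n$ lies in the annulus $\{\rho_n/2\le|x|\le3\rho_n\}$. Along a further subsequence, the intervals $[\log(\rho_n/2),\log(3\rho_n)]$ are at mutual distance at least $1$. So there is a $1$-Lipschitz function $\varphi:\R\to[0,1]$ that is constant on each of them and takes every rational value in $[0,1]$ on infinitely many of them. Let $O_a$ be the rotation by the angle $a$ in a fixed two-dimensional subspace containing $v$. Set
\[
\Phi(x):=O_{\varphi(\log|x|)}x,\qquad\Phi(0):=0 .
\]
This map is $2$-Lipschitz, and so is its inverse, which is obtained by replacing $\varphi$ with $-\varphi$. On each of the annuli, $\Phi$ is a rotation. Hence $O_av\in\Tc(\Phi(K))$ for all rational $a\in[0,1]$. \qed

\appendix
\section{Appendix}

We use two classical facts. Polynomials are dense among smooth functions on a closed ball in every $C^k$ norm. Also, the powers $(\theta\cdot x)^k$, $\theta\in\Sp$, span the homogeneous polynomials of degree $k$; see \cite{Pin}. The bound on the Fourier transform in Step 2 is the one used in \cite{BoG}.

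\begin{proof}[Proof of Lemma \ref{lem:poly}]
By scaling and translation, assume $r=1$ and $P\subset B(0,M)$.

\emph{Step 1.} The $1/2$-neighbourhoods of the clusters $Q\in\Cc_1(P)$ are disjoint. Take the function equal to the sign of $\tau(Q)$ on the neighbourhood of $Q$ and to zero elsewhere. Convolve it with a fixed smooth probability density supported in $B(0,1/4)$. The result $\phi$ satisfies $\int\phi\,d\tau=\sum_Q|\tau(Q)|$, and its $C^{d+3}$ norm is bounded in terms of $d$ only.

By the Arzel\`a--Ascoli theorem, the set of all such $\phi$ is totally bounded in $C^{d+2}(B(0,M+1))$. Given $\eta'>0$, there is thus a finite set $\mathcal G$ of polynomials, depending only on $d,M,\eta'$, such that each $\phi$ is within $\eta'$ of some $g\in\mathcal G$ in this norm.

\emph{Step 2.} Fix a smooth $\zeta$ that equals $1$ on $B(0,M)$ and is supported in $B(0,M+1)$, and put $e:=\zeta(\phi-g)$. Then $|\widehat e(\xi)|\le C\eta'(1+|\xi|)^{-d-2}$, where from now on $C=C(d,M)$. For $u>0$ the function $t\mapsto e^{iut}$ is $u$-Lipschitz, so $|\widehat\tau(u\theta)|\le u\|\tau\|_\theta$. Fourier inversion in polar coordinates gives
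\[
\Big|\int(\phi-g)\,d\tau\Big|=\Big|\int e\,d\tau\Big|\le C\eta'\|\tau\|_{\rm sl}\int_0^\infty\frac{u^d\,du}{(1+u)^{d+2}} .
\]
Choose $\eta'=\eta'(d,M,\eta)$ so that the right side is at most $\eta\|\tau\|_{\rm sl}$.

\emph{Step 3.} Let $n\ge1$ bound the degrees in $\mathcal G$. Let $m_k$ be the dimension of the space of homogeneous polynomials of degree $k$, and put $m:=m_n$. For $1\le k\le n$, consider the determinant of $(\theta_1\cdot x)^k,\dots,(\theta_{m_k}\cdot x)^k$ in the monomial basis. It is a real-analytic function on the connected manifold $(\Sp)^m$ and is not identically zero. So it vanishes only on a null set.

Let $\Omega$ be the set where these $n$ determinants all have modulus at least $c$, with $c>0$ so small that $\omega^{\otimes m}(\Omega)\ge1-q$. On $\Omega$, Cramer's rule writes each $g\in\mathcal G$ as $g(x)=\sum_{i\le m}g_i(\theta_i\cdot x)$, where the $g_i$ are polynomials of degree at most $n$ with uniformly bounded coefficients. Their Lipschitz constants on $[-M,M]$ are therefore at most some $C_2(d,M,\eta,q)$. Hence $|\int g\,d\tau|\le C_2\sum_i\|\tau\|_{\theta_i}$. Adding the estimate of Step 2 proves the lemma.
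\end{proof}

\end{document}
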